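# Chernoff's Bound Governs Active Testing and Regression in Tame Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernoff's max-min value $D$ measures how fast a correct guess of the parameter can be confirmed. It determines the cost of active testing as the error probability $\delta$ vanishes. In regression the accuracy shrinks while $\delta$ stays fixed, and finding the parameter could be much harder than confirming it. We show that it is not, in every Hölder model definable in an o-minimal structure. This includes all ReLU and sigmoid networks with bounded weights and inputs. At every parameter, singular or not, one policy uses $O(\log(1/(\delta D))/D)$ samples, plus a term that depends on neither the accuracy nor $\delta$. We prove that the term $\log(1/D)/D$ is necessary, already for a ReLU network with five parameters. For Gaussian noise, we also match the best policy tailored to the true parameter, up to an unavoidable iterated logarithm and a factor of two in accuracy.

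## 1 Introduction

In a nonlinear model, the best place to sample depends on the unknown parameter. Chernoff (1959) proposed sampling as if the current estimate were true and only had to be confirmed. Mukherjee, Tripathy and Nowak (2022) analyzed this rule at moderate confidence and extended it to regression. Their regression guarantee requires smooth convex losses with positive definite Hessians, which excludes the ReLU network in their experiments. They left open the nondifferentiable case and lower bounds at moderate confidence. Behind both problems is a broader question: does Chernoff's criterion determine the sample complexity of active regression?

We use the following model. At time $t$ the learner picks an action $I_t\in\mathcal X\subset\mathbb R^q$ and observes
$$Y_t=\mu_{I_t}(\theta^*)+\xi_t .$$
The function $\mu$ is known, and $\theta^*$ is an unknown point of a compact set $\Theta\subset[0,1]^d$. Given the past and $I_t$, the noise satisfies $\mathbb E e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all $\lambda$. "Gaussian noise" means $N(0,1)$. The learner must stop and return a point within $r$ of $\theta^*$ in a given pseudometric $\ell$. We call $(\ell,r)$ the *target*.

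**In active testing,** $\Theta$ is partitioned into hypotheses, $\ell$ is $0$ within a hypothesis and $1$ across hypotheses, and $r=1/2$.

**In active regression,** $\ell$ is any distance between parameters, mean functions or functionals, and $r$ is small.

Our contributions are as follows.

- We attain Chernoff's bound, up to one logarithm, at every parameter of every tame Hölder model and for every target (Theorem 1). No convexity, differentiability, identifiability or nonsingular information is assumed.
- We show that the logarithm is necessary, even for a policy tailored to $\theta^*$ (Theorem 2). Against such a policy, the price of not knowing $\theta^*$ is an iterated logarithm (Theorem 3).
- We show that the whole mean function can be learned in supremum norm at the rate $n^{-1/2}$, at every parameter (Theorem 4).

### 1.1 Related Work

The limit $\delta\to0$ with a fixed target is well understood (Chernoff, 1959; Albert, 1961; Naghshvar and Javidi, 2013; Garivier and Kaufmann, 2016). Degenne and Serré (2026) treat very general observation models in that limit. Such results do not compare the remainder with $1/D$ as $r\to0$. General finite-sample theories introduce separate coefficients for the cost of search (Foster et al., 2023; Wagenmaker and Foster, 2023). In arbitrary classes, search can far exceed confirmation even without noise (Hegedüs, 1995).

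Efficient adaptive designs are known for regular models (Chaudhuri and Mykland, 1993; Chaudhuri et al., 2015; Kim et al., 2025). Instance-dependent guarantees exist for special classes such as univariate convex functions (Simchowitz et al., 2018). We know of no earlier instance-optimal result for general singular or nonsmooth parametric models. The moderate-confidence lower bounds of Simchowitz et al. (2017) and Chen et al. (2017) exceed Chernoff's bound on average, or in the worst case, over a family of instances. Theorem 2 does so at one fixed instance, for every policy.

Several ingredients are borrowed. Alternating exploration with verification follows Karnin (2016), and optimizing over the answer follows Degenne and Koolen (2019). Splitting a class into easier subclasses appears in Balcan et al. (2010). Estimation through local nets and pairwise tests goes back to Le Cam and to Birgé (1983). Our geometric lemmas are tools in the spirit of Walsberg's (2015) study of definable metric spaces and Kirchheim's (1994) metric differentiability theorem. Kratsios et al. (2026) use o-minimality for passive learnability of networks.

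## 2 Active Testing

This section treats all targets, since estimation to accuracy $r$ is a test among overlapping hypotheses. A policy has a stopping time $\tau$ and an answer $\hat a\in\Theta$. It is *$(r,\delta)$-PAC* if $\mathbb P_\theta(\tau<\infty,\ \ell(\hat a,\theta)>r)\le\delta$ for all $\theta$. We exclude the trivial case in which one answer is correct for every $\theta$.

A *design* $p$ is a finitely supported distribution on $\mathcal X$. Put
$$\rho(\theta,\theta')=\sup_x|\mu_x(\theta)-\mu_x(\theta')|,\qquad \rho_p(\theta,\theta')^2=\sum_xp(x)(\mu_x(\theta)-\mu_x(\theta'))^2 .$$
Let $\mathcal B(\theta,\varepsilon)$ be the closed $\rho$-ball. Chernoff's value is
$$D_r(\theta)=\sup_p\ \inf_{\theta':\,\ell(\theta',\theta)>r}\rho_p(\theta,\theta')^2 .$$
Under Gaussian noise, the usual change of measure (Kaufmann et al., 2016) shows that every $(r/2,\delta)$-PAC policy satisfies
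$$\mathbb E_\theta\tau\ge 2\log(1/(2.4\delta))/D_r(\theta).\tag{1}$$
Finitely supported designs suffice here, by the equicontinuity in Assumption 2. For tests, the radii $r$ and $r/2$ define the same problem.

**Assumption 1 (Tameness).** $\Theta$, $\mathcal X$ and $\mu$ are definable in an o-minimal expansion of the real field.

This holds whenever they are given by finite formulas using arithmetic, inequalities, $\max$, $\exp$, $\log$ and analytic functions restricted to compact boxes (van den Dries and Miller, 1996). The target need not be definable.

**Assumption 2 (Hölder).** $\rho(\theta,\theta')\le H\|\theta-\theta'\|_\infty^\alpha$ for some $H\ge1$ and $\alpha\in(0,1]$.

Write $A=d/\alpha$. Constants $C,c$ are universal, and $C_\gamma$ depends only on the tuning parameter $\gamma$ below. Constants $C_*,c_*$ depend only on $d,\alpha,H,\gamma$.

Section 3 constructs a *regularity radius* $\kappa(\theta)\in(0,1]$, which depends only on the model and $\theta$. It also constructs a routine $\mathrm{Locate}(\varepsilon,\eta)$ that uses at most $\Lambda\varepsilon^{-2}\log(1/\eta)$ samples. Here $\Lambda=Cd^2$ if $\alpha=1$, and $\Lambda=C^A$ in general. Define
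$$\Delta(\hat\theta)=\sup_{a,p}\ \inf_{\theta':\,\ell(\theta',a)>r}\rho_p(\hat\theta,\theta'),\tag{2}$$
$$z(v)=\log\frac6\gamma+A\log\frac{12H^2}{\gamma^2v^2},\qquad n(v,\beta)=\left\lceil\frac{2\beta+5H^2z(v)/\gamma}{(1-6\gamma)v^2}\right\rceil .$$

**Algorithm 1 (Localized Chernoff Sampling).** Fix $\gamma\in(0,1/20]$. For $k=1,2,\dots$:

1. Set $\varepsilon_k^2=\Lambda\log(1/\gamma)/(\gamma2^k)$ and $\beta_k=\log(2^k/\delta)$.
2. Compute $\hat\theta=\mathrm{Locate}(\varepsilon_k,\gamma)$ and $v=(1-\gamma)\Delta(\hat\theta)$.
3. If $\varepsilon_k>\gamma v$ or $n(v,\beta_k)>2^k$, go to the next round.
4. Choose $(a,p)$ with value at least $v$ in (2). Draw $n(v,\beta_k)$ fresh actions from $p$, and let $L(\cdot)$ be the sum of squared errors on these samples.
5. Return $a$ if $L(\theta')-L(\hat\theta)\ge2\beta_k$ for all $\theta'$ with $\ell(\theta',a)>r$.

**Theorem 1 (Sample Complexity).** *Under Assumptions 1 and 2, Algorithm 1 is $(r,\delta)$-PAC. For every target, every $\delta\in(0,1)$ and every $\theta$ with $D=D_r(\theta)>0$,*
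$$\mathbb E_\theta\tau\le(2+C\gamma)\frac{\log(1/\delta)}D+C_\gamma\frac{H^2A\log(2H^2/D)+\Lambda}D+\frac{C_*}{\kappa(\theta)^{A+3}} .$$

*Proof (sketch).* The function $\Delta$ is 1-Lipschitz in $\rho$. A good design can therefore be computed from any estimate within $\gamma\sqrt D$ of $\theta$ in supremum norm. Theorem 4 supplies one from $O(1/D)$ samples. The full proof is in Appendix A.4.

The first term has the constant of (1), up to $C\gamma$. The last term pays for the initial search, and it does not grow as $r$ or $\delta$ shrinks.

**Lower bound.** The middle term cannot be removed. On $\mathcal X=[0,1]^2$ and $\Theta=[0,1]^5$, consider the ReLU network
$$\mu_x(\theta)=\big(\theta_5-|x_2-\theta_1x_1-\theta_2|-(\theta_3-x_1)_+-(x_1-\theta_4)_+\big)_+ .\tag{3}$$
Its graph is a ridge of height $\theta_5$ over a line segment.

**Theorem 2 (Lower Bound).** *Consider (3) with Gaussian noise. For every large power of two $N$, there is a set $W$ of at most $2N^4$ parameters with the following property. The test of $W$ against its complement has Chernoff value $D\in[N^{-11}/2,N^{-11}]$ at $\theta=0$, and every policy with error probability at most $1/8$ satisfies*
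$$\mathbb E_0\tau\ge c\log(1/D)/D .$$

*Proof (sketch).* The segments in $W$ have $\log_2N+1$ different lengths, and heights chosen so that one design serves them all equally. A policy that spreads its samples pays for multiple testing. A policy that concentrates them needs a separate allocation for each height. The full proof is in Appendix A.5.

The proof uses only the $J=|W|+1$ hypotheses $\{0\}\cup W$. It therefore also gives a lower bound $c\log J/D$ at a fixed instance of finite active testing.

**Instance optimality.** Theorem 2 suggests a finer benchmark. Let $T(\theta)$ be the infimum of $\mathbb E_\theta\tau$ over all $(r/2,\delta)$-PAC policies, including those designed for this $\theta$.

**Theorem 3 (Instance Optimality).** *Let the noise be Gaussian and $\delta\le1/16$.*

*(a) Under Assumptions 1 and 2, every target has an $(r,\delta)$-PAC policy such that, for all $\theta$,*
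$$\mathbb E_\theta\tau\le C\,T(\theta)\left(\Lambda+\frac{\log\log(T(\theta)+16)}{\log(1/\delta)}\right)+\frac{C_*}{\kappa(\theta)^{A+4}} .$$

*(b) Take $\Theta=[0,1]$, $\mu(\theta)=\theta$ and $\delta=1/16$. No bound $\mathbb E_\theta\tau\le F(T(\theta))+B(\theta)$ is attainable for all targets if $F$ is nondecreasing, $F(T)=o(T\log\log T)$, and $B$ is finite and independent of the target.*

Part (b) adapts the argument of Farrell (1964). Both parts are proved in Appendix A.6.

## 3 Active Regression

We now construct Locate. Near a singular parameter, a $\rho$-ball of radius $\varepsilon$ may contain polynomially many well separated functions, so halving the radius can be expensive. We show that these parameters form a set of lower dimension, on which the search can be run separately.

Let $\pi(\theta)$ be the lexicographically least parameter with the same mean function as $\theta$, and let $Z=\pi(\Theta)$. Both are definable, and $\rho$ is a metric on $Z$. Put $K=\lceil129^A\rceil$. A design is *norming* for a set if it has at most $9d$ support points and $\rho^2\le5d\,\rho_p^2$ on that set.

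**Definition 1.** A point $\theta\in S\subset Z$ is *regular in $S$ with radius $\kappa$* if:

- **(R1)** for all $0<\varepsilon\le\kappa$, the set $S\cap\mathcal B(\theta,\varepsilon)$ has no $K+1$ points pairwise more than $\varepsilon/32$ apart;
- **(R2)** if $\alpha=1$, the set $S\cap\mathcal B(\theta,\kappa)$ has a norming design.

**Proposition 1 (Layers).** *Under Assumptions 1 and 2, there are definable sets $Z=Z_0\supset Z_1\supset\dots\supset Z_{d+1}=\emptyset$ such that each $\theta\in Z_j\setminus Z_{j+1}$ is regular in $Z_j$ with some positive radius.*

The proof is in Appendix A.2. Write $j(\theta)$ for this index, and let $\kappa(\theta)$ be half the supremum of the admissible radii in $(0,1]$. Extend both to $\Theta$ through $\pi$. Since $\kappa$ is definable, it is continuous on each piece of a finite partition of $\Theta$.

**Algorithm 2 (Locate).** If $\varepsilon>1$, return any point. Otherwise put $\epsilon_i=H2^{-i}$, and let $m$ be the least index with $\epsilon_m\le\varepsilon$. In each nonempty layer $Z_j$, start from any $\hat\theta_0\in Z_j$. For $i=0,\dots,m-1$:

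1. Take as candidates a maximal subset of $Z_j\cap\mathcal B(\hat\theta_i,\epsilon_i)$ with pairwise distances above $\epsilon_i/16$. Let $M_i$ be its size.
2. While two candidates have means differing by more than $\epsilon_i/4$ at some action $x$, average $\lceil512\epsilon_i^{-2}\log(2M_i(d+1)2^{m-i}/\eta)\rceil$ fresh samples at $x$. Delete each candidate whose mean at $x$ is more than $\epsilon_i/8$ from this average.
3. Let $\hat\theta_{i+1}$ be any survivor.

Abandon a layer if no candidate survives, or if it would use more than $N_0=2C_0K\log K\cdot\varepsilon^{-2}\log(1/\eta)$ samples. The universal constant $C_0$ is fixed in Appendix A.3. Return $\hat\theta_m$ from the least $j$ not abandoned, or any point if there is none. When $\alpha=1$, Appendix A.3 adds a final stage that lowers the constant.

**Theorem 4 (Uniform Estimation).** *Under Assumptions 1 and 2, for $\eta\le1/2$, Locate uses at most $\Lambda\varepsilon^{-2}\log(1/\eta)$ samples. For every $\theta$ and every $\varepsilon\le c_*\kappa(\theta)^{(A+3)/2}$,*
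$$\mathbb P_\theta\big(\rho(\hat\theta,\theta)>\varepsilon\big)\le\eta .$$

*Proof (sketch).* In layer $j(\theta)$, every fine scale has at most $K$ candidates, so that layer finishes within its budget. Every earlier layer contains $\theta$, and is accurate if it finishes. The full proof is in Appendix A.3.

For Lipschitz models the cost is of order $d^2/\varepsilon^2$. This is already the minimax order for linear regression over the unit ball.

**Example 1 (Merging neurons).** Let $\mu_x(\theta)=(x-\theta_1)_++(x-\theta_2)_+$ on $[0,1]$, with $\theta_1\le\theta_2$ and $\ell$ the $\ell_1$ distance. At $\theta=(t,t)$, every design has singular Fisher information wherever that is defined. For $g=\mu(\theta')-\mu(\theta)$ we have $\|\theta'-\theta\|_1=2g(t)-g(1)$. The design with masses $2/3$ at $t$ and $1/3$ at $1$ thus gives $D_r\ge r^2/9$, and Theorem 1 gives $O(r^{-2}\log(1/(r\delta)))$ samples.

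The alternative $(t-2r,t+2r)$ changes the mean by $(2r-|x-t|)_+$. For $n$ actions fixed in advance, its KL divergence averages $O(nr^3)$ over $t\in[1/4,3/4]$. Nonadaptive sampling therefore needs $\Omega(r^{-3})$ samples for most $t$.

**Example 2 (Cusp).** Let $\mu_x(\theta)=|x-\theta|^\alpha$ on $[0,1]$, with $\alpha<1/2$. Sampling at $x=\theta$ shows $D_r\ge r^{2\alpha}$, so $O(r^{-2\alpha}\log(1/(r\delta)))$ samples suffice. The same averaging gives $\Omega(r^{-1-2\alpha})$ for nonadaptive sampling.

**Proposition 2 (The Hypotheses Are Needed).** *Let the noise be Gaussian and $\delta=1/10$. Consider bounds $\mathbb E_\theta\tau\le\mathrm{const}\cdot D_r(\theta)^{-\nu}+B(\theta)$ for all $r$ and $\theta$, with $B$ finite.*

*(a) In some continuous tame model, no $\nu$ is attainable.*

*(b) In some Lipschitz model with $d$ parameters, no $\nu<1+d/2$ is attainable.*

*(c) In some tame Lipschitz model, no $\nu<3/2$ is attainable with $B$ bounded.*

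The proof is in Appendix A.7. In a polynomially bounded structure, a continuous definable $\mu$ on a compact set is automatically Hölder (van den Dries and Miller, 1996). Every other o-minimal expansion of the real field defines $\exp$ (Miller, 1994), and hence the model in (a). So Chernoff's bound governs all continuous models on compact sets in a structure exactly when the structure is polynomially bounded.

## 4 Conclusions, Limitations, & Future Work

In tame Hölder models, Chernoff's value determines the cost of active testing and regression at every parameter and confidence level, up to one logarithm that is sometimes necessary.

For estimation, our comparisons with lower bounds lose a factor of two in accuracy. The search term can be very large near a lower layer, and Proposition 2(c) shows that some such term is unavoidable. The policies use the layers and nets of size exponential in $d$, so the results concern samples and not running time. Efficient implementations, discontinuous means and misspecified models remain open.

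## A Appendix

### A.1 Tools

**Definability** (van den Dries, 1998). First-order formulas in definable sets define definable sets. Definable subsets of $\mathbb R$ are finite unions of points and intervals. Every definable set is a finite union of $C^1$ cells, each definably diffeomorphic to an open box or a point. Its dimension therefore equals its Hausdorff dimension. Definable maps do not increase dimension, and $\dim(\overline G\setminus G)<\dim G$ for nonempty definable $G$. A definable function on an open set is $C^1$ on an open subset of full measure.

**Packing.** Cut $[0,1]^d$ into cubes of side at most $(u/H)^{1/\alpha}$. For $u\le H$, this shows that a subset of $\Theta$ with pairwise $\rho$-distances above $u$ has size at most
$$(2H/u)^A.\tag{4}$$

**Sparse designs.** If finitely many vectors $g_l$ span $\mathbb R^k$, there is a distribution $p$ on at most $9k$ of them with
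$$\max_l(g_l\cdot w)^2\le4k\sum_lp_l(g_l\cdot w)^2\quad\text{for all }w.\tag{5}$$
Indeed, Kiefer and Wolfowitz (1960) give a design whose moment matrix $M$ has $g_l^\top M^{-1}g_l\le k$, with equality on its support. Batson et al. (2012) give nonnegative weights on at most $9k$ support points whose moment matrix satisfies $M\preceq M'\preceq4M$. Taking the trace of $M^{-1}M'$ shows that the weights sum to at most $4$. Normalizing them gives (5).

### A.2 Proof of Proposition 1

**Lemma 1.** *Let $W\subset S\subset Z$ be nonempty and definable, with $\dim W=\dim S$. Then $S\cap\mathcal B(\theta,\kappa)\subset W$ for some $\theta\in W$ and $\kappa>0$.*

*Proof.* Otherwise each $\theta\in W$ is a $\rho$-limit of points of $G=S\setminus W$. A subsequence has a Euclidean limit $\theta'\in\overline G$. Assumption 2 gives $\rho(\theta',\theta)=0$, so $\pi(\theta')=\theta$. Since $\pi$ fixes $G$, we have $\theta'\notin G$. Hence $W\subset\pi(\overline G\setminus G)$, whose dimension is less than $\dim S$. This is a contradiction. ∎

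Fix a nonempty definable $S\subset Z$. Let $W_1$ and $W_2$ be the sets of points at which (R1) and (R2), respectively, fail for every radius. They are definable, because $K$ and $9d$ are fixed integers. Both conditions persist when the radius decreases, so $W_1\cup W_2$ is the set of irregular points.

It suffices to show that each has dimension less than $\dim S$. We then let $Z_{j+1}$ be the set of irregular points of $Z_j$.

**Step 1 (Local packing).** For $\theta\in W_1$, the set of scales $\varepsilon$ violating (R1) is definable and accumulates at $0$. It therefore contains an interval $(0,1/m]$. Let $W^{(m)}$ be the definable set of points that violate (R1) at all scales in $(0,1/m]$.

If $\dim W_1=\dim S$, some $W^{(m)}$ has that dimension. By Lemma 1 it contains a set $S\cap\mathcal B(\theta,\kappa)$ with $\theta\in S$ and $\kappa\le1/m$.

Put $\kappa_i=129^{-i}\kappa/2$ and grow a tree from $\theta$. Give each node of depth $i$ a family of $K+1$ children in $S$, within $\kappa_i$ of it and pairwise more than $\kappa_i/32$ apart. This can be continued forever, since $\sum_i\kappa_i<\kappa$ keeps all nodes in $W^{(m)}$.

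The descendants of such a child stay within $\sum_{l>i}\kappa_l=\kappa_i/128$ of it. So the $(K+1)^n$ nodes of depth $n$ are pairwise more than $\kappa_n/64$ apart. By (4), $(K+1)^n=O(129^{An})$, which contradicts the choice of $K$.

**Step 2 (Independent gradients).** Let $\alpha=1$ and suppose $\dim W_2=\dim S=k$. If $k=0$, small balls in $S$ are singletons and (R2) holds. So $k\ge1$, and $W_2$ contains $\varphi(U)$ for an open box $U\subset\mathbb R^k$ and a definable Lipschitz injection $\varphi$.

The functions $f_x=\mu_x\circ\varphi$ are uniformly Lipschitz and separate the points of $U$. We take the gradient of $f_x$ only at points near which it is $C^1$.

Suppose $i<k$ of these functions are $C^1$ with independent gradients on $U$. Complete them to local $C^1$ coordinates. If every gradient of every $f_x$ lay in the span of their gradients, each $f_x$ would have derivative zero almost everywhere in the last coordinate. Being locally Lipschitz, all $f_x$ would be constant along that coordinate, contradicting separation. So we can add another function after shrinking $U$.

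We obtain $x_1,\dots,x_k$ and $\sigma>0$ with $\max_i|\nabla f_{x_i}\cdot w|\ge\sigma|w|$ for all $w$, throughout a smaller box $U$.

**Step 3 (A norming design).** Cover the bounded set of all gradients by finitely many open balls of radius $\iota=\sigma/(100\sqrt k)$. Shrink $U$ until the family of balls hit by gradients on $U$ is minimal. Each ball of this family is then hit on every sub-box.

Take these balls in turn, with centers $g_l$. For each, choose an action $y_l$ and shrink $U$ so that $f_{y_l}$ is $C^1$ with gradient in that ball throughout $U$.

Put $\|w\|=\max_l|g_l\cdot w|$. Step 2 gives $\|w\|\ge(\sigma-\iota)|w|\ge99\sqrt k\,\iota|w|$. For $u,u'\in U$ and $w=u-u'$, the gradient bounds give
$$\sup_x|f_x(u)-f_x(u')|\le\|w\|+\iota|w|,\qquad|f_{y_l}(u)-f_{y_l}(u')-g_l\cdot w|\le\iota|w| .$$
Place the design from (5) on the actions $y_l$. For the pair $\varphi(u),\varphi(u')$ we get
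$$\rho\le\tfrac{100}{99}\|w\|,\qquad\rho_p\ge\left(\tfrac12-\tfrac1{99}\right)\|w\|/\sqrt k .$$
Thus $\rho^2\le5k\rho_p^2$ on $\varphi(U)$. By Lemma 1, some point of $\varphi(U)\subset W_2$ satisfies (R2), a contradiction. ∎

### A.3 Proof of Theorem 4

We may assume $\theta\in Z$. Write $\kappa=\kappa(\theta)$. Here and below, all choices follow fixed rules and the estimates take countably many values, so the policies are measurable.

**Step 1 (Accuracy).** Each comparison deletes at least one candidate, so stage $i$ makes at most $M_i$ comparisons. By a union bound, with probability at least $1-\eta$, every average at every stage $i$ of every layer is within $\epsilon_i/16$ of its mean. Work on this event.

Let $j\le j(\theta)$, so that $\theta\in Z_j$. Suppose $\rho(\hat\theta_i,\theta)\le\epsilon_i$, as holds for $i=0$. By maximality some candidate is within $\epsilon_i/16$ of $\theta$, and it is never deleted. Every survivor is within $\epsilon_i/4$ of it, so $\rho(\hat\theta_{i+1},\theta)\le\epsilon_{i+1}$.

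Hence any layer $j\le j(\theta)$ that finishes is accurate. It remains to show that layer $j(\theta)$ stays within its budget.

**Step 2 (Budget).** In that layer the candidates lie in $\mathcal B(\theta,2\epsilon_i)$. If $2\epsilon_i\le\kappa$, then (R1) gives $M_i\le K$. Since $\epsilon_i^{-2}\le4^{i-m+1}\varepsilon^{-2}$ and $d+1\le K$, these stages cost at most
$$Km+C_0K\log K\cdot\varepsilon^{-2}\log(1/\eta)$$
for a universal $C_0$. In the other stages, (4) gives $M_i\le(32H/\epsilon_i)^A$, and their costs form a geometric sum. The total is at most
$$N_0/2+C_*\kappa^{-(A+2)}\log(2H/\varepsilon)\log(1/\eta).$$
We have $\log(2H/\varepsilon)\le C_*\varepsilon^{-2/(A+3)}$. So the total is at most $N_0$ when $\varepsilon\le c_*\kappa^{(A+3)/2}$. There are at most $d+1$ layers, which proves the theorem with a constant $\Lambda_0=C^A$.

**Step 3 (Lipschitz models).** Let $\alpha=1$ and $\varepsilon\le1$. First run Algorithm 2 with accuracy $\varepsilon'=\sqrt{\Lambda_0}\,\varepsilon$ and error $\eta/2$, obtaining $\tilde\theta$. This costs at most $\varepsilon^{-2}\log(2/\eta)$ samples.

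Choose the least $j$ for which $S=Z_j\cap\mathcal B(\tilde\theta,\varepsilon')$ has a norming design $p$. If $\tilde\theta$ is accurate and $2\varepsilon'\le\kappa$, then (R2) gives $j\le j(\theta)$, and so $\theta\in S$.

Put $s=\varepsilon/\sqrt{45d}$ and $n=(13d+4\log(2/\eta))/s^2$. Average $\lceil np(x)\rceil$ samples at each support point $x$, obtaining $\bar Y_x$. A 1-sub-Gaussian variable $\zeta$ has $\mathbb Ee^{\zeta^2/4}\le\sqrt2$. Hence, with probability at least $1-\eta/2$,
$$\sum_xp(x)(\bar Y_x-\mu_x(\theta))^2\le s^2 .$$
Return the first point of a countable $\rho$-dense subset of $S$ whose means are within $2s$ of $\bar Y$ in $L^2(p)$. If there is none, return any point. On the events above, $\rho_p(\hat\theta,\theta)\le3s$, and so $\rho(\hat\theta,\theta)\le\varepsilon$.

The total cost is at most $Cd(d+\log(1/\eta))/\varepsilon^2$. Decreasing $c_*$ covers the conditions on $\varepsilon'$. ∎

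### A.4 Proof of Theorem 1

**Lemma 2.** *Condition on the past when line 4 of Algorithm 1 is reached in round $k$.*

*(a) If $\ell(\theta,a)>r$, line 5 accepts with probability at most $e^{-\beta_k}$.*

*(b) If $\rho(\hat\theta,\theta)\le\gamma v$, it accepts with probability at least $1-\gamma$.*

*Proof.* Sums run over the $n=n(v,\beta_k)$ fresh samples. Put $h=\mu(\hat\theta)-\mu(\theta)$. The variable
$$e^{(L(\theta)-L(\hat\theta))/2}=e^{\sum h\xi-\sum h^2/2}$$
has mean at most $1$. Markov's inequality gives (a).

For (b), take a $u$-net of $\{\theta':\ell(\theta',a)>r\}$ inside that set, with $u=\gamma^2v^2/(6H)$. Write $z=z(v)$. By (4), the net has at most $\gamma e^z/6$ points. For a net point $\theta'$ put $g=\mu(\theta')-\mu(\theta)$. Then $|g|\le H$ and $\rho_p(\theta',\theta)\ge(1-\gamma)v$.

Each of the following inequalities fails with probability at most $e^{-z}$:
$$\sum g^2\ge(1-\gamma)^3nv^2-\frac{H^2z}\gamma,\qquad\sum g\xi\le\frac\gamma2\sum g^2+\frac z\gamma,\qquad-\sum h\xi\le\frac12\sum h^2+z .$$
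The first follows from $\mathbb E_pe^{-\lambda g^2}\le e^{-\lambda(1-\gamma)\mathbb E_pg^2}$ with $\lambda=\gamma/H^2$. The other two follow from the exponential supermartingale. Also $\sum|\xi|\le2n/\gamma$ with probability at least $1-\gamma/2$.

All these inequalities hold together with probability at least $1-\gamma$. On that event, for every net point,
$$L(\theta')-L(\theta)\ge(1-\gamma)^4nv^2-(H^2+2)z/\gamma,\qquad L(\hat\theta)-L(\theta)\le2\gamma^2nv^2+2z .$$
Replacing an alternative by its nearest net point changes $L$ by at most $un(2H+4/\gamma)\le\gamma nv^2$. Every alternative therefore satisfies
$$L(\theta')-L(\hat\theta)\ge(1-6\gamma)nv^2-5H^2z/\gamma\ge2\beta_k .\qquad∎$$

**Step 1 (Correctness).** By Lemma 2(a), the error probability is at most $\sum_k\delta2^{-k}=\delta$.

**Step 2 (Good rounds).** In round $k$, Locate uses at most $\gamma2^k$ samples and the test uses at most $2^k$. Let $k_0$ be the first round in which Theorem 4 applies at $\theta$. Then $2^{k_0}\le C_*\kappa(\theta)^{-(A+3)}$, and the earlier rounds cost at most $2^{k_0+1}$.

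Call a round $k\ge k_0$ *good* if $\rho(\hat\theta,\theta)\le\varepsilon_k$ and the test, if run, accepts. Given the past, a round is good with probability at least $1-2\gamma$.

The function $\Delta$ is 1-Lipschitz in $\rho$, and $\Delta(\theta)\ge\sqrt D$. In a good round with a test, $\sqrt D\le\Delta(\hat\theta)+\varepsilon_k\le(1+\gamma)\Delta(\hat\theta)$. Hence $v\ge v_0:=(1-2\gamma)\sqrt D$.

**Step 3 (Sample complexity).** Put $w=(1-6\gamma)v_0^2\ge(1-10\gamma)D$ and
$$N_1=1+\frac{2\log(1/\delta)+5H^2z(v_0)/\gamma+2\log(2H^2/(\gamma w))}w,\qquad N_2=\frac{\Lambda\log(1/\gamma)}{\gamma^3v_0^2}.$$
Apply $\log2^k\le\log(1/y)+y2^k$ with $y=\gamma w/(2H^2)$. This gives $n(v,\beta_k)\le N_1+\gamma2^k$ whenever $v\ge v_0$.

Let $k_1$ be the least $k\ge k_0$ with $2^k\ge2N_1+N_2$. In a good round $k\ge k_1$ we have $\varepsilon_k\le\gamma v_0$ and $v\ge(1-\gamma)(\sqrt D-\varepsilon_k)\ge v_0$. So the test is run and the policy stops. Consequently
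$$\sum_k2^k\,\mathbb P(\text{round }k\text{ is reached})\le2^{k_1}\Big(1+\sum_{i\ge0}(4\gamma)^i\Big)\le3\cdot2^{k_1}.$$
At most one good round runs a test. Apart from a single charge of $N_1$, each round $k\ge k_0$ has conditional expected cost at most $4\gamma2^k$. Since $2^{k_1}\le2^{k_0}+4N_1+2N_2$,
$$\mathbb E_\theta\tau\le2^{k_0+1}+N_1+12\gamma2^{k_1}\le(1+48\gamma)N_1+2N_2+3\cdot2^{k_0}.$$
This is the stated bound. ∎

### A.5 Proof of Theorem 2

**Step 1 (Alternatives).** Use coordinates $(b,y)=(Nx_1,2N^2x_2)$. Consider the $N^3$ lines $y=sb+s'$ with $s\in[N]$ and $s'\in[N^2]$, a standard configuration from incidence geometry.

For $j=0,\dots,\log_2N$, split $[N]$ into blocks of $2^j$ consecutive integers. For each line and block, take the ridge (3) over the corresponding segment, with height $h_j=N^{-4}2^{-j/2}$. These form a set $W_j$ of size $J_j=N^42^{-j}$. Let $W=\bigcup_jW_j$. We identify each parameter with its mean function $f$.

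Each $f\in W_j$ equals $h_j$ at $2^j$ points of the lattice $[N]\times[2N^2]$. The uniform design on that lattice gives $D\ge N^{-11}/2$.

**Step 2 (Cells).** Call a line *near* an action if $|y-sb-s'|<w:=2N^{-2}$. A ridge vanishes wherever its line is not near.

Lines near one action have distinct slopes. For any three of them, the determinant with rows $(1,s,s')$ is an integer. Column operations replace $s'$ by $s'+sb-y$, so its absolute value is at most $3Nw<1$. It is therefore zero, and all lines near one action pass through a common point.

Partition the actions into *cells*, independently of $j$:

- actions with two or more near lines are grouped by that common point;
- actions with exactly one near line are grouped by that line;
- the remaining actions form one cell.

There are at most $N^6$ cells. Write $f\sim Q$ if $f$ is nonzero somewhere in the cell $Q$. A cell of the first kind has horizontal width at most $4w$. For fixed $j$, the supports of two ridges on one line are at least $1-2N^{-3}$ apart horizontally. Hence:

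- **(G1)** each cell meets at most $N$ members of $W_j$;
- **(G2)** two distinct members of $W_j$ meet at most one common cell.

By (G1), the average of $f(x)^2$ over $W_j$ is at most $Nh_j^2/J_j=N^{-11}$ for every $x$. Thus $D\le N^{-11}$.

**Step 3 (Choosing a height).** Run the policy for $n=\lceil8\mathbb E_0\tau\rceil$ steps, padding with arbitrary actions after it stops. Let $E$ be the event that it has stopped with an answer outside $W$. Then $\mathbb P_0(E)\ge3/4$, while $\mathbb P_f(E)\le1/8$ for $f\in W$.

Put $M=nN^{-11}$. We must show $M\ge c\log N$, so assume $M\le\log N$.

Let $n_Q$ count the samples in $Q$. Summing two geometric series gives $\sum_j\min(h_j^2n_Q,1)^2/h_j^2\le4n_Q$. Also $N/J_j=N^{-11}/h_j^2$. So for some $j$, with $h=h_j$ and $J=J_j$,
$$\frac NJ\sum_Q\mathbb E_0\min(h^2n_Q,1)^2\le\frac{4M}{\log N},\qquad\frac NJ\sum_Q\mathbb E_0\min(h^2n_Q,1)\le M .\tag{6}$$
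The second inequality holds for every $j$. From now on, $f$ ranges over this $W_j$.

**Step 4 (Stopping times).** Realize each sample as the increment, over one unit of time, of a Brownian motion with drift $f(x_t)$. Let $R_f(t)$ be the likelihood ratio of $\mathbb P_f$ to $\mathbb P_0$. Factor it as $R_{f,Q}R_{f,-Q}$, according to the time spent inside and outside $Q$.

Let the *age* $a_Q(t)$ be $h^2$ times the time spent in $Q$. Let $V_f(t)=\int_0^tf(x_u)^2du$, so that $V_f\le\sum_{Q\sim f}a_Q$. For a small universal $a_0\le1$, let $\sigma_f$ be the first time at which one of the following occurs:

- **(i)** $a_Q=a_0$ for some $Q\sim f$;
- **(ii)** $V_f=\frac18\log N$;
- **(iii)** $R_f=N^{1/4}$, or $R_{f,Q}=N^{-1/8}$ for some $Q\sim f$.

Under $\mathbb P_0$, the process $X_Q(t)=\sum_{f\sim Q}R_{f,-Q}(t\wedge\sigma_f)$ is a continuous martingale starting from at most $N$. By (G2), at most one summand moves at any time. Each summand is at most $N^{3/8}$. By (ii), the quadratic variation of $X_Q$ is therefore at most $N^{7/4}\log N$.

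Let $\sigma_0$ be the first time that some $X_Q$ reaches $2N$. The exponential martingale inequality gives
$$\mathbb P_0(\sigma_0\le n)\le N^6\exp\big(-N^{1/4}/(2\log N)\big)=o(1).$$

Put $S_f=\sigma_f\wedge\sigma_0\wedge n$ and $\bar R=J^{-1}\sum_fR_f(S_f)$. By (G1), $\bar R-1$ is a stochastic integral with integrand at most $N^{5/4}h/J$. Hence
$$\mathbb E_0(\bar R-1)^2\le MN^{3/2}/J=o(1).\tag{7}$$

**Step 5 (Ages under the alternatives).** Fix $f\sim Q$ and $k\in\{1,2\}$. Let $\mathbb E'$ refer to the law with density $R_{f,-Q}$, which removes the signal from $Q$ only. Under this law $R_{f,Q}$ is a martingale.

Put $a=a_Q(S_f)\le a_0$ and $G=\sup_{t\le S_f}|R_{f,Q}(t)-1|$. All moments of $G$ are finite, since $\log R_{f,Q}$ has quadratic variation at most $1$ up to $S_f$. The quadratic variation of $R_{f,Q}$ is at most $(1+G)^2a$. The Burkholder–Davis–Gundy inequality gives
$$\mathbb E'G^{2k}\le C\,\mathbb E'a^k+Ca_0\,\mathbb E'G^{2k}.$$
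Choose $a_0$ so that $Ca_0\le1/2$. Then $\mathbb E'G^{2k}\le2C\,\mathbb E'a^k$. Since $a^kG\le a^k+G^{2k}$,
$$\mathbb E_fa^k\le\mathbb E'[(1+G)a^k]\le(2+2C)\,\mathbb E'a^k .$$

Now $\mathbb E'a^k\le\mathbb E_0[R_{f,-Q}(S_f)\min(h^2n_Q,1)^k]$, and $\sum_{f\sim Q}R_{f,-Q}(S_f)\le2N$. Summing gives
$$\frac1J\sum_f\sum_{Q\sim f}\mathbb E_f\,a_Q(S_f)^k\le\frac{CN}J\sum_Q\mathbb E_0\min(h^2n_Q,1)^k .\tag{8}$$

We use this to bound $\mathbb P_f(\sigma_f=S_f)$, averaged over $f$. By (6), (8) and Markov's inequality, causes (i) and (ii) each contribute at most $CM/\log N$. For (i) use $k=2$, and for (ii) use $k=1$.

For (iii), note that under $\mathbb P_f$ the process $\log R_f-V_f/2$ is a martingale with quadratic variation $V_f\le\frac18\log N$. So $R_f$ reaches $N^{1/4}$ by time $S_f$ with probability at most $N^{-9/64}$. Each $\log R_{f,Q}$ has nonnegative drift and quadratic variation at most $1$. It reaches $-\frac18\log N$ with probability at most $e^{-(\log N)^2/128}$, and there are at most $N^6$ cells. Altogether,
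$$\frac1J\sum_f\mathbb P_f(\sigma_f=S_f)\le\frac{CM}{\log N}+o(1).\tag{9}$$

**Step 6 (Conclusion).** On $\{\sigma_0>n,\ \sigma_f>n\}$ we have $S_f=n$. Changing measure and using (7) and (9),
$$\frac18\ge\frac1J\sum_f\mathbb P_f(E)\ge\mathbb E_0\big[\bar R\,\mathbf 1\{E,\ \sigma_0>n\}\big]-\frac1J\sum_f\mathbb P_f(\sigma_f=S_f)\ge\frac34-\frac{CM}{\log N}-o(1).$$
Thus $M\ge c\log N$ for large $N$. Since $D$ is of order $N^{-11}$, the theorem follows. ∎

### A.6 Proof of Theorem 3

**Step 1 (The policy).** In round $k$, compute $\hat\theta=\mathrm{Locate}(2^{-k/2}/8,\,1/16)$. A *certificate* is an answer $a$ together with an adaptive test using at most $2^k$ samples. The test must accept with probability at least $13/16$ under $\hat\theta$, and at most $\delta$ under every $\theta'$ with $\ell(\theta',a)>r$.

If a certificate exists, choose one and run its test independently $m_k=32+\lceil8\log k/\log(1/\delta)\rceil$ times. Return $a$ if more than half the runs accept.

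A wrong answer is returned in round $k$ with probability at most $2^{m_k}\delta^{m_k/2}\le\delta^{m_k/4}\le\delta^8/k^2$. These probabilities sum to less than $\delta$.

**Step 2 (Sample complexity).** Let $k_0$ be the first round in which Theorem 4 applies at $\theta$. Let $k_1$ be the least $k\ge k_0$ with $2^k>16T(\theta)$.

Suppose $k\ge k_1$ and $\hat\theta$ is accurate. By Pinsker's inequality, any experiment with $2^k$ samples has laws under $\theta$ and $\hat\theta$ within $1/16$ in total variation.

Some $(r/2,\delta)$-PAC policy has $\mathbb E_\theta\tau\le2^k/16$. Run it for $2^k$ steps, and accept if it has answered within $r/2$ of $\theta$. This test accepts with probability at least $14/16$ under $\theta$, and hence at least $13/16$ under $\hat\theta$. With $a=\theta$ it is a certificate, so certificates exist.

The chosen certificate accepts with probability at least $3/4$ under $\theta$. By Hoeffding's inequality, the majority vote fails with probability at most $e^{-4}$. Each round $k\ge k_1$ therefore stops with conditional probability at least $7/8$.

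Round $k$ costs at most $C2^k(\Lambda+\log k/\log(1/\delta))$, so
$$\mathbb E_\theta\tau\le C2^{k_1}\big(\Lambda+\log(k_1+1)/\log(1/\delta)\big).$$
Either $2^{k_1}\le32T(\theta)$, or $2^{k_1}=2^{k_0}\le C_*\kappa(\theta)^{-(A+3)}$. This proves (a).

**Step 3 (The iterated logarithm).** Consider the tests of $\theta>t$ against $\theta\le t$. For $\theta>t$, a one-sided sequential probability ratio test gives $T(\theta)\le C/(\theta-t)^2$.

Suppose the bound in (b) holds. By Baire's theorem, some set $\{B\le b\}$ is dense in an open interval. Fix $t$ in that interval. The function $\theta\mapsto\mathbb E_\theta\tau=\sum_n\mathbb P_\theta(\tau>n)$ is lower semicontinuous. Hence, for large $j$,
$$\mathbb E_{t+2^{-j}}\tau\le F(2C4^j)+b\le4^j(\log j)/16 .$$

Let $E_j$ be the event that the policy answers "$\theta>t$" with $4^j/64<\tau\le4^j(\log j)/2$. Under $t+2^{-j}$, a wrong answer has probability at most $1/16$, and stopping too late has probability at most $1/8$. Answering "$\theta>t$" too early has probability at most $1/8$, by Pinsker's inequality and correctness at $t$. So $E_j$ has probability at least $1/2$.

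The KL divergence from $\mathbb P_t$ over this horizon is at most $(\log j)/4$. Data processing gives $\mathbb P_t(E_j)\ge j^{-1/2}/4$. Thus $\sum_{j\le J}\mathbb P_t(E_j)\ge c\sqrt J$ for large $J$. But each outcome lies in only $O(\log\log J)$ of these events, a contradiction. ∎

### A.7 Proof of Proposition 2

**(a)** On $[0,1]$ take $\mu_x(\theta)=\omega(|x-\theta|)$, where $\omega(t)=1/\log\log(e^e/t)$ and $\omega(0)=0$. Let $\ell$ be the usual distance. Then $D_r\ge\omega(r)^2$, so $D_r^{-\nu}=o(\log(1/r))$.

Some set $\{B\le b\}$ has positive outer measure. It contains $\Omega(1/r)$ points pairwise more than $2r$ apart. Truncating the policy would identify each of them with probability at least $0.8$ from $o(\log(1/r))$ samples. Each sample carries at most $1/2$ nat, so this contradicts Fano's inequality.

Parts (b) and (c) use the following consequence of Pinsker's inequality. Let $\theta$ be random, and suppose no answer is correct with probability above $1/10$. Suppose some fixed function $m$ satisfies $\mathbb E(\mu_x(\theta)-m_x)^2\le s$ for all $x$. Then a policy using $n$ samples is correct with probability at most
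$$1/10+\sqrt{ns}/2.\tag{10}$$

**(b)** Let $\ell$ be the $\ell_\infty$ distance, $r_0=1/2$ and $r_k=r_{k-1}^k/1000$. The cube of level $0$ is $[0,1]^d$. Inside each cube of level $k-1$, place $M_k\ge(r_{k-1}/(10r_k))^d$ cubes of radius $r_k$. Their centers are at least $10r_k$ from each other and from the boundary of the parent.

For each cube of level $k\ge1$, with center $z$, introduce an action with mean
$$\min\{r_k,\ (2r_k-\|\theta-z\|_\infty)_+\}.$$
This model is 1-Lipschitz. Draw $\theta$ by choosing a uniformly random child at each level. The action of its level-$k$ cube shows that $D_{3r_k}(\theta)\ge r_k^2$.

Given the cube of level $k-1$, the means of all actions of lower level are known. Every other action has mean at most $r_k$, and that mean is nonzero with probability at most $1/M_k$. So (10) applies with $s=r_k^2/M_k\le r_k^{d+2-o(1)}$.

Suppose the proposed bound holds. We may replace $B$ by the least nonnegative function that works for the radii $3r_k$, which is measurable. It is bounded on a set of probability at least $0.9$. Truncation then gives success probability at least $0.72$ with $O(r_k^{-2\nu})$ samples. For $2\nu<d+2$, this contradicts (10).

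**(c)** Let $\theta=(t,h)\in[0,1]^2$ and $\ell=\rho$. Take $\mu_x(\theta)=(h-|x-t|)_+$ for $x\in[0,1]$, and add one action with mean $h$.

Suppose $\theta'$ agrees with $\theta$ to within $u$ at the added action and at $x=t$. If $h\le u$, both heights are at most $2u$. Otherwise $|t-t'|\le2u$. In both cases $\rho(\theta,\theta')\le3u$. Hence $D_r\ge r^2/18$ everywhere.

Now take $h=3r$, and draw $t$ uniformly from $\Omega(1/r)$ locations with disjoint supports. Then (10) applies with $s=O(r^3)$, and gives $\sup_\theta\mathbb E_\theta\tau=\Omega(r^{-3})$. This excludes $\nu<3/2$ with $B$ bounded. ∎
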